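# On the Learnability of Possibilistic Theories without Membership Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Persia and Ozaki (2020) transferred polynomial time exact learnability from classical logics to their possibilistic extensions for learners with both membership and equivalence queries. They left the case of equivalence queries alone open. We settle it. Their transfer theorem holds without membership queries, for every safe framework, if hypotheses may contain disjunctions of classical hypotheses. If hypotheses must stay in the target language, it fails, already for definite Horn clauses and two fixed valuations. No disjunctions are needed when the language is closed under unions and the classical learner only conjectures consequences of its target. For such learners we also improve the original reduction with membership queries, so that it asks an asymptotically optimal number of equivalence queries.

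## 1 Introduction

Experts rarely hold all of their beliefs with the same certainty. Possibilistic logic [Dubois et al., 1994] records this by attaching a degree of certainty, called a valuation, to each formula. To learn such a theory one has to find both the formulas and their valuations, and feedback about the one is entangled with feedback about the other.

**Example 1.** An engineer shows a safety inspector the draft theory $\{(\mathsf{smoke}\to\mathsf{fire},0.8),\ (\mathsf{fire}\to\mathsf{evacuate},0.6)\}$. The inspector objects that its consequence $(\mathsf{smoke}\to\mathsf{evacuate},0.5)$ is unwarranted. This does not tell the engineer which rule is at fault, or how far its valuation should be lowered. If the inspector answers questions about single rules, a binary search resolves the matter. If she only reviews complete drafts, that search is not available. ◁

In Angluin's exact learning model [Angluin, 1988], questions about single formulas are *membership queries* and reviews of drafts are *equivalence queries*. The main theorem of Persia and Ozaki [2020, Theorem 17] concerns learners that ask both. It states that a *safe* framework, one whose theories are closed under subsets, is learnable in polynomial time exactly when its possibilistic extension is. Their reduction asks membership queries even if the classical learner does not, and they leave open whether this can be avoided.

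Our main result removes the membership queries from this equivalence (Theorem 12). It assumes no knowledge of the valuations, their number or their precision. Its hypotheses are possibilistic theories whose formulas are disjunctions of classical hypotheses, and entailment from them remains tractable. Three further results complete it.

- Some extension of the hypothesis language is unavoidable. There is a set of definite Horn clauses that is learnable with equivalence queries alone, but whose possibilistic extension requires exponentially many queries or exponentially large hypotheses if one stays in the target language (Theorem 6).
- Suppose the language is closed under unions and the classical learner only conjectures consequences of its target. Then neither disjunctions nor membership queries have to be added (Theorem 13).
- In the same setting, with membership queries, $dM+\lceil\log_2\log_2p\rceil+1$ equivalence queries suffice. Here the target has $d$ valuations of precision $p$, and the classical learner asks at most $M$ equivalence queries. The earlier construction gives $O(dpM)$. Both terms of our bound are necessary (Theorems 14 and 15).

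**Related Work.** From Persia and Ozaki [2020] we take the setting and the idea of running one copy of a classical learner for each level of certainty. The subject is also treated in the thesis of Persia [2023], which we have not been able to consult. Kuželka et al. [2016] learn possibilistic theories from default rules, and Frank and Hall [2001] use one binary classifier per level in ordinal classification. The difficulty in Example 1 is a credit assignment problem, of the kind Chen and Maass [1994] overcome when learning rectangles.

Equivalence queries with hypotheses outside the target class correspond to mistake-bounded learning [Littlestone, 1988]. Braverman et al. [2026] keep hypotheses inside the class and restrict the choice of counterexamples, which we leave arbitrary. Our Horn lower bound uses the approximate fingerprint method of Angluin [1990]. Known lower bounds for full Horn logic and for description logics (see [Konev et al., 2018]) do not address the transfer question, because there the classical problem is already hard. Clocking a learner while doubling a guess of the target size is a standard device.

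Section 2 fixes the definitions. Section 3 proves the limits of learning within the target language, and Section 4 gives the reductions.

## 2 Basics

### 2.1 Possibilistic Theories

A *knowledge base* (KB) is a finite set of propositional or first-order sentences, identified with its conjunction. A *valuation* is a finite decimal in $(0,1]$, written out digit by digit. Its *precision* is its number of decimal places. A *possibilistic KB* $t$ is a finite set of pairs $(\varphi,\alpha)$ of a sentence and a valuation. We write $t^v$ for its set of valuations. Its *cut* at $\alpha$ is the classical KB
$$t_\alpha=\{\varphi\mid(\varphi,\beta)\in t\text{ for some }\beta\ge\alpha\}.$$
Cuts shrink as $\alpha$ grows. We need only the following fact about the semantics.

**Lemma 2** ([Dubois et al., 1994]; see [Persia and Ozaki, 2020, Lemma 2]). *$t\models(\varphi,\alpha)$ iff $t_\alpha\models\varphi$.*

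In particular, if a construction gives a formula several valuations, we may keep only the highest. For a target $t$, we let $d=|t^v|$ and let $p$ be the least integer $\ge2$ that bounds the precision of all members of $t^v$.

### 2.2 Learnability

A *framework* $\mathfrak F=(\mathcal E,\mathcal L)$ consists of a set $\mathcal E$ of sentences, the *examples*, and a non-empty set $\mathcal L$ of KBs. We assume throughout that the formulas occurring in these KBs are examples. We also assume that membership in $\mathcal E$, membership in $\mathcal L$, and entailment of examples by members of $\mathcal L$ are decidable in polynomial time.

The framework is *safe* if $\mathcal L$ is closed under subsets. It is a *fragment* if $\mathcal L$ is also closed under unions, that is, if $\mathcal L$ consists of all finite subsets of some set of formulas. In the *possibilistic extension* $\mathfrak F_\pi=(\mathcal E_\pi,\mathcal L_\pi)$, examples are pairs of a member of $\mathcal E$ and a valuation. The members of $\mathcal L_\pi$ arise from those of $\mathcal L$ by giving each formula a valuation.

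A *membership query* asks whether the target entails a given example. An *equivalence query* submits a hypothesis. The answer is an arbitrary *counterexample*, an example entailed by exactly one of the target and the hypothesis, or 'yes' if there is none. A counterexample is *positive* if the target entails it, and *negative* otherwise.

A *learner* is a deterministic algorithm that receives a finite signature $\Sigma$ containing that of the target. We allow $\Sigma$ to be larger because a cut may omit symbols, and we count $\Sigma$ in the size $|t|$ of the target. Thus $d,p,|\Sigma|\le|t|$. A run is *legal for $t$* if all answers received in it are correct for $t$. Every legal run must end with an equivalence query answered 'yes'; requiring this last query costs at most one query. The learner runs in *polynomial time* if there is a monotone polynomial $f$ such that, at every point of a legal run, it has made at most $f(|t|,m)$ steps, where $m$ is the size of the largest counterexample so far.

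A learner is *proper* if its hypotheses belong to the class of targets. For such hypotheses 'yes' means logical equivalence. A proper learner is *one-sided* if, in every legal run, the target entails all of its hypotheses. The reduction of Persia and Ozaki works with one-sided learners (see their Remark 1).

A *disjunctive hypothesis for $\mathfrak F$* is a non-empty finite disjunction $D$ of members of $\mathcal L$. It entails an example iff each disjunct does. A *disjunctive hypothesis for $\mathfrak F_\pi$* is a possibilistic KB
$$h=\{(D_1\vee\dots\vee D_j,\ \beta_j)\mid1\le j\le J\},\tag{1}$$
where $0=\beta_0<\beta_1<\dots<\beta_J=1$ and the $D_i$ are disjunctive hypotheses for $\mathfrak F$.

**Lemma 3.** *Let $h$ be as in (1) and let $\alpha\in(\beta_{j-1},\beta_j]$. Then $h\models(\varphi,\alpha)$ iff $D_i\models\varphi$ for all $i\le j$. For $\varphi\in\mathcal E$ this is decidable in polynomial time. If $\mathfrak F$ is safe, every $l\in\mathcal L_\pi$ can be rewritten in polynomial time in the form (1).*

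*Proof.* The cut $h_\alpha$ consists of $D_1\vee\dots\vee D_j$ and of weaker formulas, so the first two statements follow from Lemma 2. For the last, let the $\beta_j$ enumerate $l^v\cup\{1\}$ and put $D_j=l_{\beta_j}\in\mathcal L$. Then $D_1\vee\dots\vee D_j\equiv D_j=l_\alpha$ for $\alpha\in(\beta_{j-1},\beta_j]$. ∎

**Remark 1.** For propositional definite Horn clauses, the disjunctions can be replaced by auxiliary variables that do not occur in examples. For each disjunct $k$ and each variable $v$ of $h$, take a new variable $v^k$. Give valuation $1$ to the clauses $v\to v^k$ and to the copy of $k$ in the variables $v^k$. Give valuation $\beta_j$ to $\bigwedge_k v^k\to v$, where $k$ ranges over the disjuncts of $D_1,\dots,D_j$. At level $\beta_j$, forward chaining then derives an original variable iff each of these disjuncts derives it. The result is a possibilistic Horn KB of polynomial size that entails the same examples as $h$.

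## 3 Learnability Results

We first show that proper learnability with equivalence queries alone does not transfer.

For each $n\ge1$ take variables $r,c_0,\dots,c_n$ and $x_{i,a},u_{i,a}$, where $1\le i\le n$ and $a\in\{0,1\}$. Different values of $n$ use disjoint variables, whose names contain $n$ in unary. Let $X$ be the conjunction of all $x_{i,a}$. For $z,w\in\{0,1\}^n$, put $X_z=\bigwedge_ix_{i,z_i}$ and $U_w=\bigwedge_iu_{i,w_i}$. The set $\Phi_n$ consists of the definite Horn clauses
$$\begin{aligned}
\ell_{i,a}&:\ c_{i-1}\wedge x_{i,a}\to c_i, &\qquad g&:\ r\to c_0,\\
y_z&:\ r\wedge X_z\to c_n, & y_*&:\ r\wedge X\to c_n,\\
b_w&:\ r\wedge c_0\wedge X\wedge U_w\to c_n.
\end{aligned}$$
We call the $\ell_{i,a}$ *links*. A KB *covers* $z$ if it contains $\ell_{i,z_i}$ for all $i$. Let $\mathfrak H$ be the fragment whose examples are the clauses of $\bigcup_n\Phi_n$ and whose KBs are all finite sets of these clauses. Whether a KB $k$ entails a clause of $\Phi_n$ depends only on $k\cap\Phi_n$.

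**Lemma 4.** *Let $k\subseteq\Phi_n$.*

1. *$k$ entails a link, or $g$, iff it contains it.*
2. *$k\models y_z$ iff $y_z\in k$, or $g\in k$ and $k$ covers $z$.*
3. *$k\models y_*$ iff $y_*\in k$ or $k\models y_z$ for some $z$.*
4. *$k\models b_w$ iff $b_w\in k$, or $k\models y_*$, or $k$ covers some $z$.*

*Proof.* Apply forward chaining to the body of the clause in question. Only variables $c_i$ can be derived. From the body of a link or of $g$, only that clause can fire. From the body of $y_z$, only $y_z$, $g$ and the links $\ell_{i,z_i}$ can fire, and reaching $c_n$ without $y_z$ needs all the others. From the body of $y_*$, no $b_w$ can fire, so $c_n$ is reached by $y_*$, by some $y_z$, or by $g$ and one link for each $i$. The body of $b_w$ additionally enables $b_w$, but no other $b_{w'}$, and makes $g$ unnecessary. ∎

**Lemma 5.** *$\mathfrak H$ is properly learnable in polynomial time with only equivalence queries.*

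*Proof.* Suppose first that $n$ is known and that the target $k\subseteq\Phi_n$ has at most $s$ clauses. In each of three cases we give a strategy that receives at most $N_s=(2n+1)(s+2)$ counterexamples.

*Case 1: $k\not\models y_*$ and $k$ covers no $z$.* By Lemma 4, $k$ entails only its own members. Start with the empty hypothesis and add each counterexample. There are at most $s$ of them.

*Case 2: $k\not\models y_*$ and $k$ covers some $z$.* Then $k$ contains only links and clauses $b_w$. Start with all $2n$ links and delete each counterexample. As long as the hypothesis contains the links of $k$, both KBs entail every $b_w$, and neither entails $g$, $y_*$ or any $y_z$. So every counterexample is a link outside $k$, and there are at most $2n$.

*Case 3: $k\models y_*$.* Call $\{g,\ell_{1,z_1},\dots,\ell_{n,z_n}\}$ the *support* of $y_z$. Start with $\{y_*\}$ and add each counterexample. Also add a clause as soon as it lies in the supports of $s+1$ of the clauses $y_z$ received. These $s+1$ clauses are distinct and entailed by $k$, and one of them is not in $k$. By Lemma 4(2), its support is contained in $k$. By induction, $k$ therefore entails every hypothesis, and all counterexamples are positive.

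Neither $y_*$ nor any $b_w$ is a counterexample in this case. At most $2n+1$ counterexamples are links or $g$. The support of a counterexample $y_z$ contains a clause that is not yet in the hypothesis, and each of the $2n+1$ candidates can play this role at most $s+1$ times. This gives the bound $N_s$.

If $s$ and the case are unknown, try the three strategies in turn for $s=1,2,4,\dots$. Abandon a strategy when it has received more than $N_s$ counterexamples, counting those it cannot use. Once $s$ is large enough, the appropriate strategy is never abandoned. So $O(n|k|)$ counterexamples occur in total.

For a general target $k$, keep one such process for each $n$, submit the union of their hypotheses, and pass each counterexample to its process. The process for $n$ is started when a counterexample from $\Phi_n$ first appears. This requires $k\cap\Phi_n\ne\emptyset$, and hence $n\le|k|$. The total time is polynomial. ∎

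The learner guesses links only in Case 2, where $g$ is absent. A target with two valuations can force it to guess links at the upper level while $g$ is present at the lower one.

**Theorem 6.** *The Horn fragment $\mathfrak H$ is properly learnable in polynomial time with only equivalence queries, but $\mathfrak H_\pi$ is not.*

*More precisely, consider the targets*
$$t^z=\{(\ell_{i,z_i},1)\mid1\le i\le n\}\cup\{(g,0.5)\},\qquad z\in\{0,1\}^n.$$
*Suppose a proper learner identifies each of them with at most $q$ membership queries and at most $T$ equivalence queries, whose hypotheses have fewer than $2^n$ clauses. Then $2^qT\ge2^n$.*

*Proof.* The first assertion about $\mathfrak H$ is Lemma 5. For the lower bound, give the learner all variables of $\Phi_n$ as its signature. Answer a hypothesis $h$ by the first applicable rule below, making all choices lexicographically. The claims about entailment follow from Lemmas 2 and 4.

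1. If $g\notin h_{0.5}$, return $(g,0.5)$. This is a positive counterexample for every $t^z$.
2. If $h_1\models y_*$, return $(y_*,1)$. This is a negative counterexample for every $t^z$.
3. If $h_1$ covers no word of $\{0,1\}^n$, choose $b_w\notin h_1$ and return $(b_w,1)$. Such a clause exists because $h$ has fewer than $2^n$ clauses. As Rule 2 does not apply, $h_1\not\models b_w$. So this is a positive counterexample for every $t^z$.
4. Otherwise choose $z'$ covered by $h_1$ and return $(y_{z'},0.5)$. The cut $h_{0.5}$ contains $h_1$ and $g$, so it entails $y_{z'}$. This is a negative counterexample for every $t^z$ with $z\ne z'$.

In the last case say that the query *hits* $z'$. The oracle for $t^z$ can follow these rules until a query hits $z$. Such a query must occur, since the run ends with 'yes'. Up to that query, the run is determined by the answers to membership queries. Hence $z$ is determined by these answers, padded to $q$ bits, together with the position of the hit among the equivalence queries. This gives $2^qT\ge2^n$.

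Only the run up to the hit was used, and there all counterexamples have size polynomial in $n$. For a polynomial time learner, the number and size of the queries in this part of the run are therefore polynomial in $n$. So it must ask $n-O(\log n)$ membership queries on some $t^z$. ∎

Hypotheses outside the target language already play a role when both kinds of query are allowed. The reduction of Persia and Ozaki submits unions of classical hypotheses, which in a merely safe framework need not belong to $\mathcal L$. The next example shows that some such allowance is needed. This is why our positive results on proper learning concern fragments.

**Example 7.** For a binary word $z=z_1\cdots z_n$, let $a_z$ be the ground atom $\mathsf P(\mathsf f_{z_1}(\cdots\mathsf f_{z_n}(\mathsf c)\cdots))$. These atoms are logically independent and share a finite signature. Take further atoms $u_n,v_n$. Let $\mathcal L$ consist of the subsets of $\{v_n\}$, $\{u_n\wedge v_n\}$ and $\{u_n,\ v_n\wedge a_z\}$, for all $n$ and $z\in\{0,1\}^n$. Let $\mathcal E$ be the set of formulas occurring in them.

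This safe framework is easy to learn properly. The empty hypothesis is either correct or reveals $n$. Membership queries on $u_n$ and $v_n$ then select one of $\{u_n\}$, $\{v_n\}$ and $\{u_n\wedge v_n\}$, and any counterexample to it reveals $z$.

Now take the targets $\{(u_n,1),(v_n\wedge a_z,0.5)\}$. A proper hypothesis that is correct on $(u_n,1)$, $(v_n,0.5)$ and $(v_n,1)$ must entail some $(v_n\wedge a_{z'},0.5)$. This is a counterexample unless $z'=z$. So every query, of either kind, can be answered so as to exclude at most one $z$, and at least $2^n-1$ queries are needed. ◁

## 4 Polynomial Time Reduction

We begin with the easy direction. It adapts Theorem 10 of Persia and Ozaki [2020], avoiding their membership queries by submitting the top cut of each hypothesis.

**Theorem 8.** *Let $\mathfrak F$ be safe. A polynomial time learner for $\mathfrak F_\pi$ yields one for $\mathfrak F$ that uses the same kinds of query and the same kind of hypothesis, proper or disjunctive.*

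*Proof.* To learn $k$, simulate the given learner on $t=\{(\varphi,1)\mid\varphi\in k\}$, all of whose cuts equal $k$. Answer a membership query $(\varphi,\alpha)$ by asking $\varphi$. On an equivalence query $h$, submit $h_1$, which is a hypothesis of the required kind. Stop if the answer is 'yes'. If it is $\varphi$, return $(\varphi,1)$. By Lemma 2 the simulated run is legal for $t$, so it is finite and obeys a polynomial time bound. ∎

For the other direction, we cannot compute the valuation of a formula in the target. We therefore assign copies of the classical learner to intervals of valuations.

A *cell* of depth $j\ge0$ is an interval $(i\cdot10^{-j},(i+1)\cdot10^{-j}]$, where $i$ is an integer with $0\le i<10^j$. *Splitting* a cell replaces it by the ten cells of the next depth that it contains. A cell $(\beta,\beta']$ is *mixed* if $t^v$ meets the open interval $(\beta,\beta')$, and *pure* otherwise.

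**Lemma 9.** *There are at most $dp$ mixed cells. If $(\beta,\beta']$ is pure, then $t_\alpha=t_{\beta'}$ for all $\alpha\in(\beta,\beta']$.*

*Proof.* Each depth has at most $d$ mixed cells. At depth $j\ge p$ every member of $t^v$ is an endpoint, so no cell is mixed. Finally, $t_\alpha\ne t_{\beta'}$ requires a member of $t^v$ in $[\alpha,\beta')$. ∎

**Lemma 10.** *Let $\mathfrak F$ be safe and let $A$ be a polynomial time learner for $\mathfrak F$ with disjunctive hypotheses. For $s\ge|\Sigma|$ there is a procedure $\mathsf{Stage}(s)$ for $\mathfrak F_\pi$, which stops only on 'yes' or by giving up, with the following properties.*

1. *Its hypotheses are disjunctive, and it asks a membership query only when a copy of $A$ does.*
2. *At every point, its running time is polynomial in $s$ and the size $m$ of the largest counterexample so far.*
3. *If $s\ge|t|$, it does not give up.*

*Proof.* Let $f$ be the time bound of $A$. The procedure keeps a partition of $(0,1]$ into cells, initially $\{(0,1]\}$, with one copy of $A$ for each cell. A membership query $\varphi$ of the copy for $(\beta,\beta']$ is answered by asking $(\varphi,\beta')$.

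A copy *fails* if it tries to exceed $f(s,m)$ steps in total, writes an inadmissible query, or halts. Copies are never told 'yes'. When a copy fails, its cell is split and ten fresh copies are started. If more than $s^2$ splits would be needed, the procedure gives up.

In each *round*, the copies run until all of them wait at an equivalence query. Let the cells be $(\beta_{j-1},\beta_j]$ for $1\le j\le J$, and let $D_j$ be the hypothesis of the $j$-th copy. Submit the hypothesis $h$ of Equation (1). Suppose the answer is $(\varphi,\alpha)$, with $\alpha$ in the $j$-th cell. By Lemma 3, one of the following applies.

- If $h\models(\varphi,\alpha)$, then $D_j\models\varphi$. Pass $\varphi$ to copy $j$.
- Otherwise $D_i\not\models\varphi$ for some $i\le j$. Pass $\varphi$ to one such copy $i$.

All other copies keep waiting.

**Claim 10.1.** *The run of the copy for a pure cell $(\beta,\beta']$ is legal for $t_{\beta'}$.*

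*Proof.* Its membership queries are answered correctly by Lemma 2. Suppose it receives $\varphi$ from the counterexample $(\varphi,\alpha)$.

In the first case above, the counterexample is negative and $\alpha$ lies in the copy's own cell. Thus $t_{\beta'}=t_\alpha\not\models\varphi$, while the copy's hypothesis entails $\varphi$.

In the second case, $t_\alpha\models\varphi$. Either $\alpha$ lies in the copy's cell and $t_{\beta'}=t_\alpha$, or $\alpha>\beta'$ and $t_{\beta'}\supseteq t_\alpha$. Thus $t_{\beta'}\models\varphi$, while the copy's hypothesis does not entail $\varphi$. ∎

By safety, every cut of $t$ belongs to $\mathcal L$, and its size is at most $|t|$. If $s\ge|t|$, the claim therefore shows that the copy of a pure cell never fails. Only mixed cells are split, and there are at most $dp\le s^2$ of them. This proves (3).

For any $s$, at most $10s^2+1$ copies are created, and endpoints of cells have precision at most $s^2$. Each copy makes at most $f(s,m)$ steps. Every counterexample makes some copy advance or fail. So the number of rounds, the size of $h$ and the work per round are polynomial in $s$ and $m$. This proves (2), and (1) holds by construction. ∎

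The disjunctions ensure that every counterexample can be blamed on a single copy. Unions do not have this property.

**Example 11.** Take a target $t^z$ from Theorem 6. Suppose the copies up to $0.5$ conjecture $k=\{g,y_*\}$, and those above conjecture the set $k'$ of all links. The union $k\cup k'$ entails every $y_{z'}$, although neither $k$ nor $k'$ entails any. The counterexample $(y_{z'},0.5)$ to the union is thus of no use to any copy. The disjunctive hypothesis is equivalent to $\{(k,0.5),(k\vee k',1)\}$. Its only counterexamples involve $y_z$ or a link $\ell_{i,z_i}$, and each of them reveals part of $z$. ◁

We can now prove the main result.

**Theorem 12.** *Let $\mathfrak F$ be safe. With only equivalence queries, $\mathfrak F$ is polynomial time learnable with disjunctive hypotheses iff $\mathfrak F_\pi$ is. The same equivalence holds with membership and equivalence queries.*

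*Proof.* One direction is Theorem 8. For the other, run $\mathsf{Stage}(s)$ with $s=|\Sigma|+1$, and restart it with $s$ doubled whenever it gives up. By Lemma 10(3), $s$ never exceeds $2|t|$. By Lemma 10(2), the total time is at every point polynomial in $|t|$ and $m$.

It remains to ensure termination, since ever longer counterexamples might keep the copy of a mixed cell within its clock forever. We interleave an enumeration, as in Theorem 9 of Persia and Ozaki [2020]. After the $i$-th round overall, test whether the $i$-th string in length-lexicographic order encodes a member of $\mathcal L_\pi$. If so, submit it in the form (1). Stop on 'yes', and otherwise discard the counterexample. This adds polynomial work per round. An infinite run would contain infinitely many rounds and so would submit $t$ itself. Hence every legal run ends with 'yes'. ∎

In particular, every proper equivalence query learner for a safe framework yields an equivalence query learner for its possibilistic extension. By Theorem 6, the latter cannot always be proper. For one-sided learners of fragments it can.

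In the next two theorems, $M$ is any upper bound on the number of equivalence queries in the legal runs of $A$ for cuts of $t$. Only runs with counterexamples no larger than those actually received need to be counted. The new learners do not need to know $M$.

**Theorem 13.** *Let $\mathfrak F$ be a fragment with a one-sided polynomial time learner $A$ that asks only equivalence queries. Then $\mathfrak F_\pi$ is properly learnable in polynomial time with at most $(10dp+1)M$ equivalence queries and no membership queries.*

*Proof.* Keep a partition into cells $I_j=(\beta_{j-1},\beta_j]$, initially $\{(0,1]\}$, with one copy of $A$ for each cell. No clock is used. If $k_j$ is the current hypothesis of copy $j$, submit
$$h=\{(\psi,\beta_j)\mid1\le j\le J,\ \psi\in k_j\}.$$
This is proper because $\mathfrak F$ is a fragment. Let $(\varphi,\alpha)$ be a counterexample, with $\alpha\in I_j$. If it is positive, pass $\varphi$ to copy $j$. If it is negative, split $I_j$ and start fresh copies for the new cells.

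For a cell $I=(\beta,\beta']$, let $t_I$ be the set of formulas of $t$ with valuation greater than $\beta$. This is the largest of the cuts $t_\alpha$ with $\alpha\in I$. We claim that the run of the copy for $I$ is legal for $t_I$, whether or not $I$ is pure. Indeed, let $(\varphi,\alpha)$ be a positive counterexample with $\alpha\in I_j$. Then $t_{I_j}\supseteq t_\alpha\models\varphi$, whereas $k_j\subseteq h_\alpha\not\models\varphi$. Since $A$ is one-sided, it follows that $t_{I_i}\models k_i$ for all $i$ at all times.

Now let $(\varphi,\alpha)$ be negative, with $\alpha\in I_j$. We have $h_\alpha=\bigcup_{i\ge j}k_i$. For $i>j$, we have $t_\alpha\supseteq t_{I_i}\models k_i$. If $I_j$ were pure, then also $t_\alpha=t_{I_j}\models k_j$. This would give $t_\alpha\models h_\alpha\models\varphi$, a contradiction. So only mixed cells are split.

By Lemma 9 there are at most $dp$ negative counterexamples and at most $10dp+1$ copies. Each copy receives at most $M-1$ counterexamples. The number of queries is therefore at most
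$$(10dp+1)(M-1)+dp+1\le(10dp+1)M.$$
All simulated runs are legal, which gives termination and the time bound. ∎

When membership queries are available, the factor $p$ can be removed. The reduction of Persia and Ozaki starts afresh for each guess of the precision. Ours never discards a copy and never runs two copies on the same cut.

**Theorem 14.** *Let $\mathfrak F$ be a fragment with a one-sided polynomial time learner $A$, which may ask both kinds of query. Then $\mathfrak F_\pi$ is properly learnable in polynomial time with membership queries and at most $dM+\lceil\log_2\log_2p\rceil+1$ equivalence queries.*

*Proof.* Keep a working precision $P$, initially $2$, and a set $R$ of valuations, initially empty. For each $\beta\in R$ there is a copy $A_\beta$ whose run is legal for $t_\beta$. Its membership queries $\varphi$ are answered by asking $(\varphi,\beta)$. It waits with a hypothesis $k_\beta$, and $t_\beta\models k_\beta$ by one-sidedness.

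Let $v_P(\psi)$ be the largest multiple $\gamma$ of $10^{-P}$ in $(0,1]$ with $t\models(\psi,\gamma)$, or $0$ if there is none. As in Lemma 12 of Persia and Ozaki [2020], binary search finds it with $O(P)$ membership queries. Submit
$$h=\{(\psi,\max\{\beta,v_P(\psi)\})\mid\beta\in R,\ \psi\in k_\beta\}.$$
Since $t$ entails every member of $h$, a counterexample $(\varphi,\gamma)$ is positive. Apply the first rule that fits, testing its condition with membership queries and entailment checks.

1. If some $\beta\in R$ has $t_\beta\models\varphi$ and $k_\beta\not\models\varphi$, pass $\varphi$ to $A_\beta$. Its run remains legal.
2. If some $\beta\in R$ has $k_\beta\models\varphi$ and $t_\gamma\models k_\beta$, replace $P$ by $P^2$.
3. Otherwise add $\gamma$ to $R$ and start $A_\gamma$.

**Claim 14.1.** *Rule 2 applies only if $P<p$.*

*Proof.* Suppose it applies with $P\ge p$. Let $\gamma'$ be the least member of $t^v\cup\{1\}$ that is at least $\gamma$. Then $t_{\gamma'}=t_\gamma$, and $\gamma'$ is a multiple of $10^{-P}$. Hence $v_P(\psi)\ge\gamma'\ge\gamma$ for every $\psi\in k_\beta$. So $k_\beta\subseteq h_\gamma$ and $h\models(\varphi,\gamma)$, a contradiction. ∎

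**Claim 14.2.** *The cuts $t_\beta$ with $\beta\in R$ are non-empty and pairwise distinct.*

*Proof.* Suppose Rule 3 applies. As $h\not\models(\varphi,\gamma)$, the formula $\varphi$ is not a tautology, so $t_\gamma\ne\emptyset$. Suppose $t_\gamma=t_\beta$ for some $\beta$ already in $R$. Then $t_\beta\models\varphi$, and so $k_\beta\models\varphi$ because Rule 1 does not apply. But also $t_\gamma=t_\beta\models k_\beta$, so Rule 2 applies, a contradiction. ∎

The target has $d$ non-empty cuts. Hence Rule 3 is used at most $d$ times, and Rule 1 at most $d(M-1)$ times. After $j$ uses of Rule 2 we have $P=2^{2^j}$. So Rule 2 is used at most $\lceil\log_2\log_2p\rceil$ times, and $P\le p^2$ throughout. Adding the final query gives the stated bound. The time is polynomial because there are at most $d$ copies, all in legal runs, and the members of $R$ come from counterexamples. ∎

Neither term of this bound can be improved by more than a constant factor.

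**Theorem 15.** *There is a fragment $\mathfrak G$ with a one-sided polynomial time learner $A$ such that the following hold for every proper polynomial time learner $B$ for $\mathfrak G_\pi$ with both kinds of query.*

1. *For all $d\ge1$ and $M\ge2$, there is a target with $d$ valuations such that $A$ asks at most $M$ equivalence queries on each cut, while $B$ can be forced to ask more than $d(M-1)$.*
2. *On targets with one formula and precision at most $p$, where $A$ asks one equivalence query on each cut, $B$ can be forced to ask $\Omega(\log\log p)$. The constant depends on $B$.*

*Proof.* Take the atoms $a_z$ of Example 7 and further atoms $q_1,q_2,\dots$. The formulas and examples of $\mathfrak G$ are, for $j\ge1$,
$$Q_j=q_1\wedge\dots\wedge q_j,\qquad e_{j,z}=Q_{j-1}\wedge(a_z\to q_j),$$
where $Q_0=\top$. The *height* of a KB $k$ is the largest $i$ such that $k$ contains $Q_i$ or some $e_{i+1,z}$, and is $0$ if $k$ is empty.

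A KB $k$ of height $i$ entails exactly the $Q_j$ and $e_{j,z}$ with $j\le i$, together with those $e_{i+1,z}$ that it contains. To see that it entails nothing else, take any $z$ with $e_{i+1,z}\notin k$ and make just $q_1,\dots,q_i,a_z$ true.

The learner $A$ finds the height $i$ by membership queries. It starts with $\{Q_i\}$, or with $\emptyset$ if $i=0$, and adds each counterexample. It is one-sided, and it receives one counterexample for each $e_{i+1,z}$ in its target.

(1) Fix valuations $\alpha_1>\dots>\alpha_d$ and a large $n$. Consider the targets
$$\{(e_{j,z},\alpha_j)\mid j\le d,\ z\in Z_j\},$$
where $Z_j\subseteq\{0,1\}^n$ and $|Z_j|=M-1$. The cut at $\alpha_j$ has height $j-1$, so $A$ asks $M$ equivalence queries on it.

The adversary builds the sets $Z_j$ during the run. The answer to a membership query is either the same for all these targets or depends on a single statement $z\in Z_j$. If that statement is undecided, the adversary declares it false.

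Suppose $B$ submits $h$ while some $Z_j$ is incomplete. If $h\models(Q_j,\alpha_j)$, the adversary returns this negative counterexample. Otherwise it picks an undecided $z$ such that $e_{j,z}$ does not occur in $h$, and puts $z$ into $Z_j$. Then $(e_{j,z},\alpha_j)$ is a positive counterexample, which it returns. For large $n$ such a $z$ always exists and the sets can always be completed, because $B$ makes only polynomially many steps in $n$. Each equivalence query adds at most one element, so the first $d(M-1)$ of them receive counterexamples.

(2) We use the targets $\{(q_1,\theta)\}$. Choose an integer $c\ge2$ with the following property: for every $P\ge2$, if $\theta$ has precision at most $P$ and all counterexamples so far are pairs $(q_1,\alpha)$ with $\alpha$ of precision at most $P$, then $B$ has made fewer than $P^c$ steps. Put
$$p_j=2^{c^j},\qquad\theta_0=0.1,\qquad\theta_{j+1}=\theta_j+10^{-p_{j+1}}.$$
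The adversary maintains that, after $j$ counterexamples, the run is legal for $\theta_j$ and all counterexamples have the above form with precision at most $p_j$. It answers membership queries according to $\theta_j$ until $B$ submits its next hypothesis $h$.

At that point every valuation in the run has precision less than $p_j^c=p_{j+1}$. None of them lies in $(\theta_j,\theta_{j+1}]$, so the run is legal for $\theta_{j+1}$ as well. Let $v$ be the largest valuation with $h\models(q_1,v)$, which occurs in $h$, or $0$ if there is none. If $v\le\theta_j$, return $(q_1,\theta_{j+1})$. Otherwise $v>\theta_{j+1}$, and the adversary returns $(q_1,v)$. In both cases the invariant holds for $j+1$. Thus a target of precision at most $2^{c^j}$ forces $j$ counterexamples. ∎

Finally, we turn to the probably approximately correct (PAC) model [Valiant, 1984]. Angluin [1988] showed that a polynomial time learner with only equivalence queries, whose hypotheses can be evaluated in polynomial time, yields a polynomial time PAC learner with the same hypotheses. Lemma 3 and Theorem 12 therefore give a counterpart of the PAC corollary of Persia and Ozaki that needs no membership queries.

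**Corollary 1.** *If a safe framework $\mathfrak F$ is polynomial time learnable with only equivalence queries, then $\mathfrak F_\pi$ is polynomial time PAC learnable, with disjunctive hypotheses, from random examples alone.*

## 5 Conclusion

Whether valuations make membership queries necessary depends on the hypotheses that the learner may submit. With disjunctive hypotheses, polynomial time learnability from equivalence queries transfers to the possibilistic extension of every safe framework. With proper hypotheses, it transfers for fragments with one-sided learners, and it can fail for Horn clauses with two valuations. For one-sided learners of fragments, we also determined the worst-case number of equivalence queries up to a constant factor when membership queries are available. We do not know whether the bound $O(dpM)$ of Theorem 13 is optimal when they are not.
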